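# When Does Composite Probit Regression Have a Solution? A Counting Theorem for Parallel Hyperplanes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite probit regression estimates the slope of the nonparametric Box-Cox model by cutting the response at $K$ thresholds and fitting $K$ probit models with a common slope. It has no solution when the covariates separate the data. We ask how many covariates it can carry. We first count exactly the labelings of $n$ generic points in $\mathbb R^d$ that $K$ parallel hyperplanes can produce. The count does not depend on the points, and it contains Cover's theorems on dichotomies and on orderings as the cases $K=1$ and $K\to\infty$. For equally likely classes without signal, it gives the exact probability that the estimator exists, with a phase transition at $d/n=K/(K+1)$. Under any signal and any continuous design, the estimator exists with high probability when $d/n$ is below the Bayes error rate of the discretized response, and equally spaced quantiles never allow more than $K/(K+1)$. For Gaussian designs we find the exact boundary. There, the best placement of the thresholds reduces its distance from one to order $K^{-2}$, with sharp constant $2\pi$ at zero signal.

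**Keywords:** Box-Cox model, Composite estimation, Function-counting theorem, Ordinal regression, Phase transition.

## 1 Introduction

The nonparametric Box-Cox model relates a response $Y$ to covariates $\boldsymbol x$ through

$$g(Y)=\boldsymbol x^\top\boldsymbol\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,1),\tag{1}$$

where $g$ is unknown and strictly increasing. Zhou and Zou (2024) estimate $\boldsymbol\beta^*$ without estimating $g$. They choose thresholds $y_0^{(1)}<\dots<y_0^{(K)}$ and set $\check y_{ki}=1$ if $y_i\ge y_0^{(k)}$ and $\check y_{ki}=-1$ otherwise. Their *composite probit regression* (CPR) criterion is

$$M_n(\boldsymbol\beta,\boldsymbol b)=\sum_{k=1}^K \frac{w_k}n\sum_{i=1}^n L\big(\check y_{ki}(\boldsymbol x_i^\top\boldsymbol\beta-b_k)\big),\qquad L=-\log\Phi,\quad w_k>0.\tag{2}$$

They show that a folded concave penalized fit equals, with high probability, the oracle estimator that minimizes (2) over the active covariates.

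The oracle estimator is declared unique on the ground of strong convexity. However, $L''(t)\to0$ as $t\to\infty$, and (2) need not have a minimizer at all. A single probit regression with balanced random labels fails once the number $d$ of fitted covariates passes $n/2$. The composite criterion fails only if one direction separates all $K$ problems at once. Thus combining thresholds, which was proposed to improve accuracy, also enlarges the set of models that can be fitted. By how much?

For one threshold the question has a long history. Albert and Anderson (1984) characterized existence by the absence of separation, and Sablica et al. (2026) give such criteria for general categorical models. Cover (1965) counted the separable dichotomies of any point set in general position; see Häberle and Bölcskei (2026) for recent extensions. Candès and Sur (2020) located the phase transition for binary logistic regression with signal and Gaussian covariates. Other covariate laws were treated, under structural assumptions, by Tang and Ye (2020) and Chardon et al. (2024). Zhang (2026) studies separability for Bradley-Terry regression using order cones.

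Less is known for several parallel hyperplanes. Cover (1967) counted the complete orderings induced by linear functions. For finite $K$, Olafsson and Abu-Mostafa (1988) gave bounds, and Ngom et al. (2003) proposed formulas for partitions of points in general position. Anthony (2004) refuted a published improvement of the 1988 bound. He proved an upper bound that is exact for $K=1$ and tight up to a constant for fixed $K$ and $d$. The limiting capacity of multi-state perceptrons with random inputs has also been studied by the non-rigorous replica method (Mertens et al., 1991). We know of no exact count of the separable labelings for general $(n,d,K)$.

Our main result is such a count. Throw $n$ balls independently and uniformly into boxes $0,1,\dots,K$. Let $B$ be the number of balls outside box $0$, and let $J$ be the number of occupied boxes among $1,\dots,K$. Let $C$ be the number of cycles of a uniform random permutation of these $J$ boxes, and put

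$$D=B-C.\tag{3}$$

If $\boldsymbol\beta^*=\mathbf 0$ and the $K+1$ response classes are equally likely, then for every generic design

$$\mathbb P(\text{the CPR estimator exists})=2\,\mathbb P\big(D-d\in\{1,3,5,\dots\}\big).\tag{4}$$

The same counting method gives guarantees under arbitrary signals, with no moment or symmetry assumption on the covariates. We also extend the Candès-Sur boundary to $K$ thresholds and optimize it over their placement.

Section 2 reduces existence to separation, and Section 3 presents the counting theorem. Section 4 allows a signal. Section 5 contains examples and Section 6 a discussion. The proofs are collected in the appendix.

## 2 Existence and Separation

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$ be the covariates entering the fit. For the oracle estimator, $d$ is the number of active variables. Write $q=K+1$ and let

$$c_i=\#\{k:y_i\ge y_0^{(k)}\}\in\{0,\dots,K\}$$

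be the label of observation $i$.

We say that *the CPR estimator exists* if $\boldsymbol\beta\mapsto\inf_{\boldsymbol b}M_n(\boldsymbol\beta,\boldsymbol b)$ has a unique minimizer. A threshold with all observations on one side is thereby ignored. A labeling $\boldsymbol c\in\{0,\dots,K\}^n$ is *separable* if some $\boldsymbol\beta$ satisfies

$$\boldsymbol x_i^\top\boldsymbol\beta<\boldsymbol x_j^\top\boldsymbol\beta\quad\text{whenever }c_i<c_j.$$

Equivalently, $K$ parallel hyperplanes cut the points into the classes $0,\dots,K$, in that order, with empty classes allowed.

A design is *generic* if, for every forest on $\{1,\dots,n\}$ with at most $d$ edges, the differences $\boldsymbol x_i-\boldsymbol x_j$ along its edges are linearly independent. These differences can be prescribed arbitrarily, so the condition fails only on a proper algebraic set. A design with a joint density is therefore generic almost surely. All statements about existence assume $1\le d\le n-1$.

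**Lemma 1.** *For a generic design the following are equivalent.*

*(i) The CPR estimator does not exist.*

*(ii) Some $\boldsymbol\beta\ne\mathbf 0$ satisfies $\boldsymbol x_i^\top\boldsymbol\beta\le\boldsymbol x_j^\top\boldsymbol\beta$ whenever $c_i<c_j$.*

*(iii) The labeling $\boldsymbol c$ is separable.*

In particular, existence does not depend on the weights $w_k$.

## 3 The Exact Probability of Existence

### 3.1 The counting theorem

Write $\left\{{m\atop j}\right\}$ for the number of partitions of $m$ objects into $j$ blocks, and $\left[{j\atop l}\right]$ for the number of permutations of $j$ objects with $l$ cycles. Both equal one when all indices are zero.

**Theorem 1.** *Let $n,K\ge1$ and $d\ge0$. Every generic design has exactly*

$$N(n,d,K)=\sum_{m=0}^n\sum_{j=0}^K\sum_{l=0}^j\binom nm\binom Kj\left\{{m\atop j}\right\}\left[{j\atop l}\right](-1)^{(m-l-d)_+}=q^n\,\mathbb E(-1)^{(D-d)_+}\tag{5}$$

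*separable labelings. No design of $n$ points in $\mathbb R^d$ has more.*

Thus (5) is the exact growth function of linear ordinal classifiers. For $K=1$ we have $D=(B-1)_+$, and (5) reduces to the count $2\sum_{i\le d}\binom{n-1}{i}$ of Cover (1965). For fixed $n$ and $K\to\infty$, we have $B=J=n$ with probability tending to one. Then $N/q^n$ tends to the fraction of orderings that are linearly inducible (Cover, 1967).

### 3.2 The phase transition

**Corollary 1.** *Let the design be generic and the labels independent and uniform on $\{0,\dots,K\}$. The probability $e(d)$ that the CPR estimator exists is given by (4), and*

$$\mathbb P(D>d)\le e(d)\le\mathbb P(D\ge d).\tag{6}$$

*For every sequence $K=K_n\ge1$, as $n\to\infty$,*

$$\sup_d\left|e(d)-\Phi\!\left(\frac{\mu_n-d}{\sigma_n}\right)\right|\to0,$$

*where*

$$\mu_n=\frac{nK}{q}-\log\min(n,q),\qquad\sigma_n^2=\frac{nK}{q^2}+\log\min(n,q).$$

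The labels are uniform in model (1) when $\boldsymbol\beta^*=\mathbf 0$ and the thresholds are the $k/q$-quantiles of $Y$. With three quartiles, the choice of Zhou and Zou (2024), the transition is at $3n/4$. Once $K$ is of order $n$, it is at $n-\log n$ and has width $\sqrt{\log n}$.

## 4 Existence in the Presence of Signal

### 4.1 Arbitrary designs

With a signal, the probability of existence depends on the design. It still obeys two finite-sample bounds that ignore the geometry of the covariates. Neither requires model (1).

**Theorem 2.** *(a) Let the design be fixed and generic, and let the labels be independent with arbitrary laws. Choose a most probable value of each label, and let $R$ count the labels that differ from these values. Then*

$$\mathbb P(\text{the CPR estimator exists})\ge\mathbb P(R>d+K).$$

*(b) Let $(\boldsymbol x_i,y_i)$ be i.i.d., where $\boldsymbol x_i$ has a density. Fix $u\le v$ and put $\tau=\mathbb P(Y<u)+\mathbb P(Y\ge v)$. Then*

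$$\mathbb P(\text{the CPR estimator exists for some thresholds in }[u,v])\le\mathbb P\{\mathrm{Bin}(n,1-\tau/2)>d\}.$$

The variable $R$ is the number of errors made by the Bayes classifier. Part (a), an inequality in the spirit of Sauer (1972), says that one can fit about as many covariates as the Bayes classifier makes errors. Part (b) rests on a theorem of Wagner and Welzl (2001). It shows that the two extreme classes impose a ceiling that additional interior thresholds cannot lift. By Corollary 1, both parts give the correct critical ratio for uniform labels and fixed $K$.

**Corollary 2.** *Let the observations be i.i.d. from (1), where $\boldsymbol x$ has a density that may change with $n$. Fix $K$, let $d/n\to\kappa\in(0,1)$, and use the population or sample $k/q$-quantiles as thresholds. Let $\delta_n=1-\mathbb E\max_k\mathbb P(c=k\mid\boldsymbol x)$ be the Bayes error for the population quantiles.*

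*The probability of existence tends to one if $\kappa<\liminf\delta_n$, and to zero if $\kappa>K/q$.*

*Moreover, if $\boldsymbol x^\top\boldsymbol\beta^*$ has standard deviation $\gamma\le\infty$ and lies in an interval of length $\Lambda$ with probability at least $1-1/q$, then*

$$\delta_n\ge\max\left\{\frac Kq-\frac{\gamma}{\sqrt\pi},\ \ 1-\frac{6+4\Lambda\sqrt{2\log q}}{q}\right\}.\tag{7}$$

When $\gamma\to0$, the transition is therefore exactly at $K/q$ for every continuous design. When the linear predictor is sub-Gaussian with bounded scale, the two bounds are $1-O(q^{-1}\log q)$ and $1-q^{-1}$.

### 4.2 Gaussian designs and the choice of thresholds

Now let $\boldsymbol x\sim N_d(\mathbf 0,\Sigma)$ with $\Sigma$ nonsingular, and hold $\gamma^2=\boldsymbol\beta^{*\top}\Sigma\boldsymbol\beta^*$ fixed. Fix positive class probabilities $\boldsymbol\rho=(\rho_0,\dots,\rho_K)$. Take $y_0^{(k)}$ to be the population or sample quantile at level $\rho_0+\dots+\rho_{k-1}$.

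Let $U,\varepsilon,G$ be independent standard normal variables. Let $c$ be the class of $\gamma U+\varepsilon$ when its distribution is cut at the same levels. With $b_0=-\infty$ and $b_{K+1}=\infty$, define

$$h(\gamma,\boldsymbol\rho)=\min_{t\in\mathbb R,\ b_1\le\dots\le b_K}\mathbb E\,\mathrm{dist}^2\big(G-tU,\,[b_c,b_{c+1}]\big).\tag{8}$$

**Theorem 3.** *If $d/n\to\kappa\in(0,1)$, the probability that the CPR estimator exists tends to one when $\kappa<h(\gamma,\boldsymbol\rho)$ and to zero when $\kappa>h(\gamma,\boldsymbol\rho)$.*

The proof follows the method of Candès and Sur (2020). Equal class probabilities give $1-h\ge1/q$ at every signal strength. The next theorem shows that this is not the best possible order.

**Theorem 4.** *Fix $\gamma\ge0$ and let $K\to\infty$. Uniformly over $\boldsymbol\rho$,*

$$1-h(\gamma,\boldsymbol\rho)\ge\frac{2\pi-o(1)}{K^2}.$$

*The class probabilities*

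$$\rho_k=\frac{2}{K+2}\sin^2\frac{(k+1)\pi}{K+2},\qquad k=0,\dots,K,\tag{9}$$

*satisfy $1-h(\gamma,\boldsymbol\rho)\le(1+\gamma^2)(2\pi+o(1))/K^2$.*

Rule (9) uses no knowledge of $g$, $\Sigma$ or $\gamma$. To fit $(1-\zeta)n$ Gaussian covariates, it needs of order $\zeta^{-1/2}$ thresholds, whereas equal classes need at least $\zeta^{-1}-1$. Its shape is that of the density with least Fisher information on an interval (see Bickel, 1981). Inequality (13) in the appendix explains the connection.

## 5 Numerical Examples

The values in this section come from the formulas above, not from simulation.

Take four points in the plane and $K=2$. The variable $D$ takes the values $0,1,2,3$ with probabilities $(15,30,27,9)/81$. Theorem 1 therefore gives $18$ inseparable labelings. This can be checked directly. By Gordan's alternative, a labeling is inseparable exactly when a nontrivial nonnegative combination of the vectors $\boldsymbol x_j-\boldsymbol x_i$ with $c_i<c_j$ vanishes.

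- If one point lies inside the triangle formed by the others, its label must be strictly above all three other labels or strictly below them. This gives $2(1+8)=18$ labelings.
- For a generic convex quadrilateral, write the affine dependence as $a_1\boldsymbol x_1+a_2\boldsymbol x_2=a_3\boldsymbol x_3+a_4\boldsymbol x_4$ with $a_1>a_3\ge a_4>a_2>0$. The condition is $c_1>\max(c_3,c_4)$ and $c_2>\min(c_3,c_4)$, or the same with the order of the labels reversed. This gives $2(4+2+2+1)=18$ labelings.

A parallelogram has $22$ inseparable labelings, so ordinary general position does not determine the count. Fixing the class sizes also destroys the invariance. With $K=1$, all six balanced labelings of the first configuration are separable, but only four of the second.

Table 1 gives the location and width of the transition for $n=200$.

**Table 1:** *Mean and standard deviation of $D$ for $n=200$.*

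| $K$ | 1 | 3 | 9 | 19 |
|---|---|---|---|---|
| Mean | 99.0 | 148.2 | 177.2 | 186.5 |
| Standard deviation | 7.1 | 6.2 | 4.4 | 3.4 |

For a Gaussian design without signal, (13) shows that replacing the quartiles by the 20th, 50th and 80th percentiles raises the boundary from $0.75$ to at least $0.78$. With $K=19$, rule (9) raises it from $0.95$ to at least $0.98$.

## 6 Discussion

Sharing one slope among $K$ probit models raises the number of covariates that can be fitted to noise from $n/2$ to $nK/(K+1)$, whatever the generic design. The results also bear on penalized CPR. A local linear approximation step leaves the large coefficients unpenalized, and it has no solution if their covariates separate a nonconstant labeling. Since our counting arguments concern separability only, they apply equally to complete separation in ordered probit and proportional odds models.

Two gaps remain. With a nonvanishing signal and a non-Gaussian design, the bounds of Theorem 2 need not coincide. In Theorem 4 the order $K^{-2}$ is optimal for every $\gamma$, but the constant is determined only at $\gamma=0$. Finally, (9) is chosen for existence, and we do not claim that it minimizes estimation error.

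## Appendix: Technical Proofs

**Proof of Lemma 1.** If $\boldsymbol c$ is constant, the profiled criterion is identically zero and all three statements hold. Assume that $\boldsymbol c$ is not constant. Discard the thresholds having all observations on one side, which contribute zero to the profiled criterion.

*(iii) implies (i).* The profiled criterion is positive at every $\boldsymbol\beta$. It tends to zero along positive multiples of a separating vector, so it has no minimizer.

*(i) implies (ii).* Suppose that (ii) fails. If all margins $\check y_{ki}(\boldsymbol x_i^\top\boldsymbol\beta-b_k)$ are nonnegative, then $\boldsymbol\beta$ satisfies the inequalities in (ii), so $\boldsymbol\beta=\mathbf 0$. Each remaining threshold has observations on both sides, so $\boldsymbol b=\mathbf 0$ too. Hence every nonzero direction has a negative margin, and $M_n$ tends to infinity along every ray.

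By genericity and $d\le n-1$, the vectors $(1,\boldsymbol x_i)$ span $\mathbb R^{d+1}$. Since $L''>0$, the function $M_n$ is strictly convex. It therefore has a unique minimizer, and so does the profiled criterion.

*(ii) implies (iii).* Group the observations by the value of $\boldsymbol x_i^\top\boldsymbol\beta$. List each group in nondecreasing order of label and join consecutive members by directed edges. The edge differences of this forest are orthogonal to $\boldsymbol\beta\neq\mathbf 0$. By genericity there are at most $d-1$ of them, and they are linearly independent. Choose $\boldsymbol\beta'$ with $(\boldsymbol x_j-\boldsymbol x_i)^\top\boldsymbol\beta'=1$ on every edge $i\to j$. Then $\boldsymbol\beta+t\boldsymbol\beta'$ separates $\boldsymbol c$ for small $t>0$. $\square$

We use the following form of Zaslavsky's (1975, 1977) region count and include its short proof.

**Lemma 2.** *Let $\Omega$ be a nonempty open convex subset of a finite-dimensional real vector space. Let $\ell_1,\dots,\ell_m$ be linear functionals, possibly zero or repeated. For $T\subset\{1,\dots,m\}$ put $H_T=\bigcap_{a\in T}\ker\ell_a$. The number of sign vectors in $\{-,+\}^m$ attained by $(\ell_1,\dots,\ell_m)$ on $\Omega$ equals*

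$$\sum_{T:\,H_T\cap\Omega\ne\emptyset}(-1)^{|T|-\operatorname{codim}H_T}.\tag{10}$$

*It is at most the number of sets $T$ with $H_T\cap\Omega\neq\emptyset$ and $\operatorname{codim}H_T=|T|$.*

*Proof.* Use induction on $m$, the case $m=0$ being clear. If $\ell_m=0$, no sign vector is attained, and the terms $T$ and $T\cup\{m\}$ cancel. If $\ker\ell_m$ misses $\Omega$, deleting $\ell_m$ changes none of the three quantities.

Otherwise, a sign vector of the first $m-1$ functionals has two extensions if it is attained on $\Omega\cap\ker\ell_m$, and one extension if not. The count is thus the sum of the counts for these functionals on $\Omega$ and on $\Omega\cap\ker\ell_m$. Both (10) and the upper bound split in the same way, according to whether $m\in T$. $\square$

In the proofs of Theorems 1 and 2(a) we take

$$\Omega=\{(\boldsymbol\beta,\boldsymbol b)\in\mathbb R^{d+K}:b_1<\dots<b_K\},\qquad\ell_{ik}=\boldsymbol x_i^\top\boldsymbol\beta-b_k.\tag{11}$$

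The attained sign vectors correspond one-to-one to the separable labelings, through $\ell_{ik}>0\iff c_i\ge k$.

**Proof of Theorem 1.** Genericity implies that the edge differences of any forest with $r$ edges span a space of dimension $\min(r,d)$. We apply Lemma 2 twice.

*Step 1: the terms of (10).* If $H_T$ meets $\Omega$, then $T$ contains at most one pair $(i,k)$ for each $i$, because the $b_k$ are distinct. Sets with this property correspond to maps $f:\{1,\dots,n\}\to\{0,\dots,K\}$, through $T=\{(i,f(i)):f(i)\ne0\}$.

Let $m=|T|$, let $S_1,\dots,S_j$ be the nonempty fibers of $f$ over $1,\dots,K$, and put $r=m-j$. Define

$$V=\{\boldsymbol\beta:\ \boldsymbol x_i^\top\boldsymbol\beta\text{ is constant on each of }S_1,\dots,S_j\}.$$

Spanning trees of the blocks have $r$ edges in total, so $V$ has codimension $\min(r,d)$. On $H_T$, the vector $\boldsymbol\beta$ ranges over $V$ and determines $j$ of the intercepts. Hence $\operatorname{codim}H_T=j+\min(r,d)$, and the sign of $T$ in (10) is $(-1)^{r-\min(r,d)}$.

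The remaining intercepts are free. So $H_T$ meets $\Omega$ exactly when some $\boldsymbol\beta\in V$ puts the $j$ block values in the strict order prescribed by $f$.

*Step 2: summing over the orders.* Group together the $j!$ maps that have the same unordered collection of blocks and the same set of nonzero values. They share the space $V$ and the sign. The number of them for which $H_T$ meets $\Omega$ is the number of strict orders of the block values attained on $V$. This is the number of sign vectors of their $\binom j2$ pairwise differences.

Apply Lemma 2 to these differences, on the whole space $V$. A set of differences is a graph $E$ on the $j$ blocks. Suppose it has $l$ connected components. Join the spanning trees of the blocks along a spanning forest of $E$. The result is a forest on the observations with $r+j-l=m-l$ edges. The common kernel therefore has codimension $\min(m-l,d)-\min(r,d)$ in $V$. Multiplying by the sign from Step 1, we find that the group contributes

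$$\sum_E(-1)^{|E|+r-\min(m-l,d)}=\sum_E(-1)^{|E|-(j-l)}\,(-1)^{(m-l-d)_+},\qquad l=l(E),$$

to (10). The design no longer appears.

*Step 3: evaluation.* Inclusion-exclusion for the proper colorings of the complete graph gives

$$\sum_E(-1)^{|E|}z^{l(E)}=z(z-1)\cdots(z-j+1)=\sum_l(-1)^{j-l}\left[{j\atop l}\right]z^l .$$

So the contribution of the group is

$$\sum_{l}\left[{j\atop l}\right](-1)^{(m-l-d)_+}.\tag{12}$$

There are $\binom nm\left\{{m\atop j}\right\}\binom Kj$ groups with given $m$ and $j$, which proves the first expression in (5).

Now divide (12) equally among the $j!$ maps of the group. Each map receives the average of $(-1)^{(m-C-d)_+}$ over all permutations of $j$ objects. A uniform random map $f$ is the ball experiment defining (3), with $m=B$ and $j=J$. This proves the second expression.

Finally, separability is defined by strict inequalities. Every separable labeling of an arbitrary design therefore survives a sufficiently small generic perturbation. $\square$

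**Proof of Corollary 1.** Lemma 1 and Theorem 1 give $e(d)=1-N(n,d,K)/q^n$, which is (4). Use this formula to define $e(d)$ for all $d\ge0$. The function $e$ is nonincreasing, because $N$ is a maximum over designs. By (4),

$$e(d)+e(d+1)=2\,\mathbb P(D>d).$$

Applying this identity at $d$ and at $d-1$ gives (6).

Let $\nu=\min(n,q)$. Since $\sigma_n^2\ge n/(2q)+\log\nu$, we have $\sigma_n\to\infty$. Also $J\le\nu$ and

$$\mathbb EJ=K\{1-(1-1/q)^n\}\ge\nu/4.$$

The occupancy indicators are negatively correlated, so $\operatorname{Var}J\le\mathbb EJ$. It follows that $\log\nu-\log(1+J)=O_P(1)$. This is immediate along subsequences with bounded $\nu$, and follows from Chebyshev's inequality when $\nu\to\infty$.

The cycle count can be represented as $C=\sum_{i\le J}\xi_i$, with independent $\xi_i\sim\mathrm{Bernoulli}(1/i)$ that are independent of the balls. Put $C'=\sum_{i\le\nu}\xi_i$. The nonnegative difference $C'-C$ has conditional mean $\sum_{J<i\le\nu}1/i=O_P(1)$. Hence $D=B-C'+O_P(1)$.

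The variable $B-C'$ is a sum of independent variables bounded by one. Its mean is $\mu_n+O(1)$ and its variance is $\sigma_n^2+O(1)$. Lindeberg's theorem and (6) finish the proof. $\square$

**Proof of Theorem 2.** (a) Let $f_i$ be the probability mass function of $c_i$. Independently for each $i$, draw $u_i$ uniformly from $(0,f_i(c_i))$ and set $A_i=\{k:f_i(k)>u_i\}$. Given the $u_i$, the labeling is uniform on $A=\prod_iA_i$. Each $A_i$ contains the chosen most probable value. So $R$ is conditionally a sum of independent Bernoulli variables with means $1-1/|A_i|$.

In (11), keep only the functionals $\ell_{ik}$ with $k\in A_i\setminus\{\min A_i\}$. Distinct separable labelings in $A$ give distinct sign vectors of these functionals. By the inequality in Lemma 2, their number is at most the number of sets $T$ that contain at most one pair for each $i$ and have $|T|\le d+K$. Consequently

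$$\mathbb P(\boldsymbol c\text{ separable}\mid u_1,\dots,u_n)\le\frac{\sum_{|S|\le d+K}\prod_{i\in S}(|A_i|-1)}{\prod_i|A_i|}=\mathbb P(R\le d+K\mid u_1,\dots,u_n).$$

Take expectations and apply Lemma 1.

(b) We use the following theorem of Wagner and Welzl (2001). If $m$ vectors in $\mathbb R^s$ are i.i.d. with a density, their convex hull contains the origin with probability at most $\mathbb P\{\mathrm{Bin}(m-1,1/2)\ge s\}$.

Call observation $i$ low, middle or high according as $y_i<u$, $u\le y_i<v$ or $y_i\ge v$. Condition on the set of middle observations and on their covariates, and let $r$ be their number. We claim that the event in (b) has conditional probability at most

$$\mathbb P\{r+\mathrm{Bin}(n-r,1/2)>d\}.$$

This is trivial for $r>d$, so assume $r\le d$ and put $s=d+1-r$.

Choose linearly independent affine functions $\alpha_1,\dots,\alpha_s$ that vanish at the middle points. For each other observation define

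$$\boldsymbol v_i=\pm\zeta_i\big(\alpha_1(\boldsymbol x_i),\dots,\alpha_s(\boldsymbol x_i)\big),$$

with the plus sign for high observations and the minus sign for low ones. Here the $\zeta_i$ are auxiliary independent uniform variables on $(0,1)$. The $\boldsymbol v_i$ are conditionally i.i.d. They have a density, being surjective linear images of the absolutely continuous vectors $\pm\zeta_i(1,\boldsymbol x_i)$.

If their convex hull misses the origin, some affine function is negative at the low points, zero at the middle points and positive at the high points. For any thresholds in $[u,v]$, low points have label $0$ and high points have label $K$. If the function has a nonzero slope, Lemma 1(ii) holds. If its slope is zero, the observations are all low or all high, and Lemma 1(ii) holds trivially.

Existence thus has conditional probability at most $\mathbb P\{\mathrm{Bin}(n-r-1,1/2)\ge d+1-r\}$, which proves the claim. Averaging over $r\sim\mathrm{Bin}(n,1-\tau)$ gives (b). $\square$

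**Proof of Corollary 2.** If $\kappa>K/q$, apply Theorem 2(b) with $u$ and $v$ equal to the quantiles at levels $1/q-\zeta$ and $K/q+\zeta$, for a small $\zeta>0$. Both kinds of thresholds lie in $[u,v]$ with probability tending to one.

Let $\kappa<\liminf\delta_n$. For population quantiles, apply Theorem 2(a) given the design. Unconditionally $R\sim\mathrm{Bin}(n,\delta_n)$, so separation has exponentially small probability by Hoeffding's inequality.

The labels from sample quantiles differ from the population labels in $O_P(\sqrt n)$ places. Put $r=\lceil n^{2/3}\rceil$. Outside an event of vanishing probability, separability of the sample labels implies separability of the population labels on some subsample of size $n-r$. A union bound gives probability at most $\binom nr e^{-an}\to0$ for some $a>0$.

To prove (7), write $\eta=\boldsymbol x^\top\boldsymbol\beta^*$ and $P_k(\eta)=\mathbb P(c=k\mid\boldsymbol x)$, so that $\mathbb EP_k(\eta)=1/q$. The total variation distance between normal laws gives

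$$P_k(\eta)\le P_k(\eta')+|\eta-\eta'|/\sqrt{2\pi}.$$

Average over an independent copy $\eta'$, maximize over $k$, and use $\mathbb E|\eta-\eta'|\le\sqrt2\gamma$. This gives the first bound.

Next let $T=\sqrt{2\log q}$. If $|\eta-\eta'|\le1/T$ and $|z-\eta|\le T$, then

$$\varphi(z-\eta)/\varphi(z-\eta')\le e^{1+1/(2T^2)}<4.$$

Since $\mathbb P(|\varepsilon|>T)\le1/q$, we obtain $P_k(\eta)\le4P_k(\eta')+1/q$. Divide the interval of length $\Lambda$ into at most $1+\Lambda T$ pieces of length at most $1/T$. On a piece of probability $m>0$, averaging over $\eta'$ in that piece gives $\max_kP_k(\eta)\le4/(qm)+1/q$. Summing over the pieces and adding the probability outside the interval yields

$$1-\delta_n\le\frac{4(1+\Lambda T)+2}{q}.\qquad\square$$

**Proof of Theorem 3.** We use Theorem I of Amelunxen et al. (2014) in the following form. Let $\mathcal C\subset\mathbb R^n$ be a closed convex cone, let $\boldsymbol G\sim N_n(\mathbf 0,I)$, and let $\mathcal L$ be a uniform random subspace of dimension $s$. For $\zeta\in(0,1)$ put $a=\sqrt{8n\log(4/\zeta)}$. Then $\mathbb P(\mathcal L\cap\mathcal C\ne\{\mathbf 0\})$ is at most $\zeta$ if $s\le\mathbb E\,\mathrm{dist}^2(\boldsymbol G,\mathcal C)-a$, and at least $1-\zeta$ if $s\ge\mathbb E\,\mathrm{dist}^2(\boldsymbol G,\mathcal C)+a$.

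Separability is invariant under invertible linear changes of the covariates. We may thus take $\Sigma=I$ and $\boldsymbol x_i^\top\boldsymbol\beta^*=\gamma u_i$, where $\boldsymbol u$ is the first column of the design. The other columns span a uniform subspace $\mathcal L$ of dimension $d-1$, independent of $(\boldsymbol u,\boldsymbol c)$. Let

$$\mathcal O=\{\boldsymbol z:z_i\le z_j\text{ whenever }c_i<c_j\},\qquad\mathcal C=\mathcal O+\mathbb R\boldsymbol u.$$

With probability tending to one, classes $0$ and $K$ each contain observations with $u_i>1$ and with $u_i<-1$, so that $\pm\boldsymbol u\notin\mathcal O$. On this event, Lemma 1(ii) is equivalent to $\mathcal L\cap\mathcal C\ne\{\mathbf 0\}$.

The quantity $n^{-1}\mathrm{dist}^2(\boldsymbol G,\mathcal C)$ is the minimum, over $t$ and $b_1\le\dots\le b_K$, of

$$F_n(t,\boldsymbol b)=\frac1n\sum_i\left\{(b_{c_i}+tu_i-G_i)_+^2+(G_i-tu_i-b_{c_i+1})_+^2\right\}.$$

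This function is convex on $\mathbb R^{K+1}$. It converges pointwise in probability to its population counterpart $F$, which is the objective in (8) when $\boldsymbol b$ is ordered. Sample quantiles change only $O_P(\sqrt n)$ summands, and by the Cauchy-Schwarz inequality this does not affect the limit.

As $r\to\infty$,

$$r^{-2}F(rt,r\boldsymbol b)\to\mathbb E\{(b_c+tU)_+^2+(-tU-b_{c+1})_+^2\}.$$

The limit is positive for $(t,\boldsymbol b)\ne\mathbf 0$, because $U$ has full support in every class. Thus $F$ is coercive. Pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991). By convexity, the constrained minimum of $F_n$ is then attained in a fixed ball with probability tending to one, and it converges to $h(\gamma,\boldsymbol\rho)$.

This minimum is at most $n^{-1}\sum G_i^2$, so the convergence also holds in $L^1$. Therefore

$$n^{-1}\mathbb E\{\mathrm{dist}^2(\boldsymbol G,\mathcal C)\mid\boldsymbol u,\boldsymbol c\}\to h(\gamma,\boldsymbol\rho)$$

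in probability. The quoted theorem, applied conditionally, completes the proof. $\square$

**Proof of Theorem 4.** Let $h_0$ be the minimum in (8) with $t$ fixed at zero. It depends only on $\boldsymbol\rho$, and $h\le h_0\le1$. Put $a_0=\sqrt{2/\pi}$ and $\Psi(b)=\int_0^b\mathbb E|G-z|\,dz$. Differentiation shows that

$$\mathbb E(G-b)_+^2=\tfrac12(1+b^2)-\Psi(b),\qquad\mathbb E(b-G)_+^2=\tfrac12(1+b^2)+\Psi(b).$$

We also have $a_0\le\Psi'(b)\le a_0+|b|$.

*Step 1: a bound for every $\boldsymbol\rho$.* For $u\le v$ and $\Delta=v-u$, these identities give

$$\mathbb E\,\mathrm{dist}^2(G,[u,v])\le1+uv+\Delta^2/2-a_0\Delta .$$

Fix $\zeta\in(0,1)$ and set

$$\theta=(1-\zeta)\pi/K,\qquad a=(1-\zeta)a_0\tan\theta,\qquad b_k=a\tan\{(k-K/2)\theta\}.$$

The $b_k$ increase with $k$ and tend to zero uniformly as $K\to\infty$. For consecutive values $u=b_k$ and $v=b_{k+1}$, the tangent subtraction formula gives $uv=(1-\zeta)a_0\Delta-a^2$. Hence, for large $K$,

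$$\mathbb E\,\mathrm{dist}^2(G,[b_k,b_{k+1}])\le1-a^2+\Delta(\Delta/2-\zeta a_0)\le1-a^2.$$

For the two unbounded intervals the expectation tends to $1/2$, so the same bound holds. Thus $h\le h_0\le1-a^2$ for every $\boldsymbol\rho$. Since $K^2a^2\to2\pi(1-\zeta)^4$ and $\zeta$ is arbitrary, the first assertion follows.

*Step 2: rule (9) without signal.* The terms of the objective for $h_0$ that involve $b_k$ are

$$\tfrac12(\rho_{k-1}+\rho_k)(1+b_k^2)+(\rho_k-\rho_{k-1})\Psi(b_k).$$

Because $|\Psi(b)|\le a_0|b|+b^2/2$, they are at least

$$\tfrac12(\rho_{k-1}+\rho_k)+\min(\rho_{k-1},\rho_k)\,b_k^2-a_0|\rho_k-\rho_{k-1}|\,|b_k|.$$

Minimizing over each $b_k$ separately gives

$$1-h_0\le\frac{\rho_0+\rho_K}2+\frac1{2\pi}\sum_{k=1}^K\frac{(\rho_k-\rho_{k-1})^2}{\min(\rho_{k-1},\rho_k)}.\tag{13}$$

The sum is a discrete Fisher information. Under (9), with $\omega=\pi/(K+2)$, it equals

$$\frac{2\sin^2\omega}{K+2}\sum_{k=1}^K\frac{\sin^2\{(2k+1)\omega\}}{\min[\sin^2(k\omega),\,\sin^2\{(k+1)\omega\}]}.$$

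The numbers $\sin(k\omega)$ and $\sin\{(k+1)\omega\}$ are within a factor of two of each other, and their sum bounds $|\sin\{(2k+1)\omega\}|$. Each ratio is therefore at most $9$. It tends to $4\cos^2(\pi z)$ when $k/K\to z\in(0,1)$. By dominated convergence, the displayed expression is $(4+o(1))\omega^2$. As $\rho_0=\rho_K=O(K^{-3})$, we conclude that

$$1-h_0\le(2\pi+o(1))/K^2.$$

*Step 3: the effect of the signal.* Put

$$Z=\frac{\gamma U+\varepsilon}{\sqrt{1+\gamma^2}},\qquad G'=\frac{U-\gamma\varepsilon}{\sqrt{1+\gamma^2}}.$$

The variables $Z,G',G$ are independent standard normals, and $c$ is a function of $Z$. Fix $t$ and an ordered $\boldsymbol b$, and let $s=t/\sqrt{1+\gamma^2}$. Then

$$W:=G-tU=\sqrt{1+s^2}\,G''-s\gamma Z,$$

where $G''=(G-sG')/\sqrt{1+s^2}$ is standard normal and independent of $Z$.

Let $V$ be the point of $[b_c,b_{c+1}]$ nearest to $W$, and let $\|\cdot\|$ be the $L^2$ norm. For every $r>0$ we have $rV\in[rb_c,rb_{c+1}]$, so $\|G''-rV\|^2\ge h_0$. Optimizing over $r$ gives $\mathbb E(G''V)\le\sqrt{1-h_0}\,\|V\|$. Hence $\mathbb E(WV)\le A\|V\|$, where

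$$A=\sqrt{(1+s^2)(1-h_0)}+|s|\gamma.$$

The objective in (8) therefore satisfies

$$\|W-V\|^2\ge\|W\|^2-A^2=(1+s^2)h_0-2\gamma\sqrt{1-h_0}\,|s|\sqrt{1+s^2}.$$

With $|s|=\sinh(z/2)$, the right side is $\tfrac12h_0(1+\cosh z)-\gamma\sqrt{1-h_0}\sinh z$. Minimizing over $z$ gives

$$h\ge\tfrac12\left\{h_0+\sqrt{h_0^2-4\gamma^2(1-h_0)}\right\}$$

whenever the square root is real. In particular $h=h_0$ when $\gamma=0$. As $h_0\to1$, the bound reads $1-h\le(1+\gamma^2+o(1))(1-h_0)$. Step 2 completes the proof. $\square$
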